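\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Test martingales of unordered spacings\\ are bets on holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

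\begin{document}
\maketitle

\begin{abstract}
Classical spacing tests of a fully specified continuous distribution use symmetric
functions of the gaps between adjacent order statistics. We classify the test
martingales, equivalently the admissible $e$-processes, whose value at every time is
such a function. They are exactly the Bayes factors against alternatives that cut
randomly placed holes out of the unit interval, and the prior on the hole lengths is
unique. The class is large. The exponential of any convex sum-function of the
spacings, when integrable and normalized, is the value of such a martingale at any
prescribed sample size, and we give its continuation explicitly. This covers the
statistics of Greenwood, Moran, Kimball and Sherman. For continuous summands and at
least six observations, convexity is also necessary for all positive multiples of the
statistic to have this property. We then construct one martingale in the class that
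dominates, up to a factor $(nB+2)^{9k}$ at sample size $n$, the exact likelihood ratio
of the unordered spacings under every $k$-step density bounded by $B$. It grows
exponentially under every i.i.d.\ alternative, and no $e$-variables based on unordered
spacings have a larger exponent. In any dimension, an order-invariant test martingale
that is a continuous function of the set of observed points is again a bet on holes.
\end{abstract}

\section{Introduction}
\subsection{Background}

After a probability integral transform, a sample cuts $[0,1]$ into gaps, and an
uneven collection of gaps is evidence against the null. The tests of Greenwood
(1946), Kimball (1950), Sherman (1950) and Moran (1951) measure unevenness by summing
a convex function over the gaps; see Darling (1953) and Pyke (1965). Their optimality
theory is mainly asymptotic (Sethuraman and Rao, 1970; Zhou and Jammalamadaka, 1989),
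and it assumes a fixed sample size.

Hao and Chan (2026) brought spacings into anytime-valid inference. Their $e$-spacing
tests bet on whether the next observation falls in the largest gap, or in a union of
large higher-order gaps. For densities bounded away from zero, and under a separation
condition, the logarithm of their maximum spacing $e$-process grows like $(\log n)^2$.
The wealth of these strategies depends on the order in which the data arrive, so it
is not a spacing statistic in the classical sense. Their notion of optimality concerns
the stake placed on a given region, and the choice among candidate regions.

This leaves three questions. Which functions of the spacings are themselves test
martingales? Do the classical statistics occur among them? How much evidence is lost
by insisting on such a martingale? We answer these questions for symmetric functions
of first-order spacings.

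\subsection{Setup and contributions}

Let $X_1,X_2,\ldots$ be i.i.d., let $F_0^X$ be a given continuous distribution
function, and let $P$ be the law of $U_t=F_0^X(X_t)$. We test
\[
 \mathcal H_0:P=\Unif[0,1]\qquad\text{against}\qquad\mathcal H_1:P\ne\Unif[0,1].
\]
Write $\pr_0$ and $\E_0$ for the null probability and expectation, and put
$\F_n=\sigma(U_1,\ldots,U_n)$. The order statistics are
$0=U_{0,n}\le U_{1,n}\le\cdots\le U_{n+1,n}=1$. The spacings are
$d_{i,n}=U_{i+1,n}-U_{i,n}$ for $0\le i\le n$, and $D_n=\max_i d_{i,n}$.

An \emph{$e$-variable} is a nonnegative statistic with null mean at most one. An
\emph{$e$-process} is a nonnegative adapted process $(E_n)_{n\ge0}$ with
$\E_0E_\tau\le1$ for every bounded stopping time $\tau$. Rejecting when
$E_n\ge1/\alpha$ has level $\alpha$ under continuous monitoring. A \emph{test
martingale} is a nonnegative $\pr_0$-martingale with $M_0=1$. For a simple null, the
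admissible $e$-processes are exactly the test martingales (Ramdas et al., 2020).
Identities between statistics hold $\pr_0$-almost surely unless a version is specified.

\begin{definition}
A \emph{spacing statistic} at time $n$ is a symmetric Borel function of
$(d_{0,n},\ldots,d_{n,n})$. A \emph{spacing $e$-variable} is an $e$-variable of this
form. A \emph{spacing martingale} is a test martingale whose value at every time $n$
is a spacing statistic. A process is \emph{order-invariant} if its value at every time
$n$ is symmetric in $U_1,\ldots,U_n$.
\end{definition}

The contributions are the following.
\begin{itemize}
\item \emph{Classification.} Spacing martingales are the likelihood ratios of mixtures
of hole alternatives (Theorem~\ref{thm:class}). Every $e$-process made of spacing
statistics is dominated by a combination of such a martingale and fixed-sample spacing
$e$-variables (Proposition~\ref{prop:riesz}). We also show that the statistics used by
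Hao and Chan support no useful test martingale without memory of the past.
\item \emph{Classical tests.} Convex spacing statistics are exact log Bayes factors
against mixtures of i.i.d.\ alternatives, up to an additive constant and subject to
integrability. They extend explicitly to spacing martingales
(Theorem~\ref{thm:convex}). Theorem~\ref{thm:converse} gives a converse.
\item \emph{Optimality.} One spacing martingale satisfies a finite-sample oracle
inequality against all spacing $e$-variables, including those designed with knowledge
of $P$ and $n$ (Theorem~\ref{thm:oracle}). It grows exponentially under every
alternative, with no regularity condition (Theorem~\ref{thm:growth}).
\end{itemize}

Several ingredients are known. The quantile functions in the classification are the
increasing processes with exchangeable increments of Kallenberg (1973), and our
parameter space is that of Kingman (1978); see also Gnedin (1997). We give a direct
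proof in the style of Diaconis and Freedman (1980). The link between product forms and
random sets belongs to the theory of regenerative phenomena. Kingman (1964) identified
the renewal processes that are Cox processes, Kendall (1968) studied the log-convex
case, and Mandelbrot (1972) introduced random cutouts. Positivity of the resolvent of a
log-convex kernel goes back to Miller (1968). Koning and van Meer (2026) turn any
fixed-sample test into a sequential one by conditional expectation. That device
supplies our martingale up to the planned sample size, but it does not keep the process
a spacing statistic afterwards. To our knowledge, the classification of spacing
martingales, the extension formula and the oracle inequality are new.

Section~\ref{sec:holes} gives the classification. Section~\ref{sec:classical} treats
the classical statistics, and Section~\ref{sec:optimal} combines them optimally.
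Section~\ref{sec:multi} concerns multivariate data. Proofs and a short discussion are
in the appendices.

\section{Methodology: betting on holes}\label{sec:holes}
\subsection{Hole alternatives}

Let $\nabla$ be the set of sequences $\beta_1\ge\beta_2\ge\cdots\ge0$ with
$|\beta|:=\sum_j\beta_j\le1$. It is compact under coordinatewise convergence. Let
$\xi_1,\xi_2,\ldots,V_1,V_2,\ldots$ be independent $\Unif[0,1]$ variables, and set
\begin{equation}\label{eq:R}
 R_\beta(v)=(1-|\beta|)v+\sum_j\beta_j\ind(\xi_j\le v),\qquad U_t=R_\beta(V_t).
\end{equation}
Denote the law of $(U_t)_{t\ge1}$ by $\Q_\beta$. For a Borel probability $\pi$ on
$\nabla$, put $\Q_\pi=\int\Q_\beta\,\pi(\mathrm d\beta)$.

Given $(\xi_j)$, the observations are i.i.d. They avoid disjoint open intervals, the
\emph{holes}, of lengths $\beta_1,\beta_2,\ldots$. If $|\beta|<1$, they are uniform on
the complement $S_\beta$ of the holes. The density of $(U_1,\ldots,U_n)$ under
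$\Q_\beta$ is then
\[
 H_n^\beta(u_1,\ldots,u_n)=\frac{\pr(u_1,\ldots,u_n\in S_\beta)}{(1-|\beta|)^n}.
\]
For example, a single hole of length $b<1$ has its left endpoint uniform on $[0,1-b]$,
so that
\begin{equation}\label{eq:one}
 H_n^{(b,0,\ldots)}=(1-b)^{-n-1}\sum_{i=0}^n(d_{i,n}-b)_+ .
\end{equation}

\subsection{Classification}

\begin{theorem}[Classification]\label{thm:class}
A process $(M_n)_{n\ge0}$ is a spacing martingale if and only if there is a
probability $\pi$ on $\nabla$ such that, for every $n$, the law of $(U_1,\ldots,U_n)$
under $\Q_\pi$ has Lebesgue density $M_n$. The prior $\pi$ is unique: it is the law
under $\Q_\pi$ of the almost sure limit of the decreasingly ranked spacings.
\end{theorem}

Every prior carried by $\{|\beta|<1\}$ qualifies, and gives
$M_n=\int H_n^\beta\,\pi(\mathrm d\beta)$. A prior that charges $\{|\beta|=1\}$
qualifies exactly when the finite-dimensional laws of $\Q_\pi$ are absolutely
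continuous.

The Riesz decomposition of the Snell envelope extends the description to $e$-processes
that need not be admissible.

\begin{proposition}\label{prop:riesz}
Nonnegative spacing statistics $(E_n)_{n\ge0}$ form an $e$-process if and only if
\begin{equation}\label{eq:riesz}
 E_n\le w_\infty M_n+\sum_{N\ge n}w_N\,\E_0(G_N\mid\F_n)\qquad(n\ge0)
\end{equation}
for a spacing martingale $M$, spacing $e$-variables $G_N$ at the times $N\ge0$, and
nonnegative weights with $w_\infty+\sum_Nw_N\le1$.
\end{proposition}

The last sum in \eqref{eq:riesz} is the $e$-value form of $\alpha$-spending.
Section~\ref{sec:optimal} shows that it never improves the growth exponent under an
i.i.d.\ alternative.

\subsection{Maximum spacing and higher-order spacings}

The next two results show that test martingales built from the statistics of Hao and
Chan have to use past values of those statistics.

\begin{corollary}\label{cor:max}
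A test martingale is a function of $D_n$ at every time $n$ if and only if its prior is
carried by $\beta=0$ and by single holes of length in $[1/2,1)$. Such a martingale is
at most one as soon as $D_n\le1/2$.
\end{corollary}

\begin{proposition}\label{prop:higher}
Let $M$ be an order-invariant test martingale. Suppose that, for one pair $m,n\ge3$
with $m\nmid n$, the value $M_n$ is a function of the non-overlapping $m$th order
spacings, that is, of $U_{m,n},U_{2m,n},\ldots$. Then $M_t=1$ for all $t$.
\end{proposition}

\section{Classical spacing statistics}\label{sec:classical}
\subsection{Exact martingale extension}

Fix a planned sample size $N\ge1$ and consider $\sum_{i=0}^N\varphi(d_{i,N})$.

\begin{condition}\label{cond}
The function $\varphi$ is convex and continuous on $(0,1]$, and $g=e^\varphi$ is
integrable on $(0,1]$.
\end{condition}

To see why convexity is relevant, remove from the line a Poisson family of intervals
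whose lengths have intensity $\nu$. Given that $0$ survives, the probability that the
sample points and $1$ also survive is
$\prod_i\exp\{-\int\min(d_{i,N},h)\,\nu(\mathrm dh)\}$. This is the exponential of a
convex sum-function.

Write $f*h(x)=\int_0^xf(y)h(x-y)\dd y$, and define the resolvent of $g$ by
\begin{equation}\label{eq:res}
 u_\lambda(x)=\sum_{j\ge1}(-\lambda)^{j-1}g^{*j}(x),\qquad 0<x\le1,\quad\lambda\ge0.
\end{equation}

\begin{theorem}[Extension]\label{thm:convex}
Under Condition~\ref{cond}, the constant $Z=N!\,g^{*(N+1)}(1)$ is finite, and
\begin{equation}\label{eq:ext}
 M_n^{N,g}=
 \begin{cases}
 \E_0(M_N^{N,g}\mid\F_n), & n<N,\\[1mm]
 \displaystyle\frac1Z\exp\Big\{\sum_{i=0}^N\varphi(d_{i,N})\Big\}, & n=N,\\[3mm]
 \displaystyle\frac1Z\int_0^\infty\frac{\lambda^{n-N-1}}{(n-N-1)!}
 \prod_{i=0}^nu_\lambda(d_{i,n})\dd\lambda, & n>N,
 \end{cases}
\end{equation}
defines a spacing martingale. In particular, $\sum_i\varphi(d_{i,N})-\log Z$ is the
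exact log Bayes factor of a prior on holes.
\end{theorem}

\begin{example}
Condition~\ref{cond} holds for all positive multiples of $x^2$ (Greenwood), $x^r$ with
$r>1$ (Kimball), $|x-1/(N+1)|$ (Sherman) and $x\log x$. It holds for $(x-h)_+$, whose
sum is positive exactly when $D_N>h$. Moran's statistic corresponds to
$g(x)=x^{a-1}/\Gamma(a)$ with $0<a<1$. In that case \eqref{eq:res} is the
Mittag-Leffler kernel $\sum_{j\ge1}(-\lambda)^{j-1}x^{ja-1}/\Gamma(ja)$.
\end{example}

The classical tests are therefore admissible, up to null sets, among \emph{all} tests
based on $N$ observations.

\begin{corollary}\label{cor:adm}
Let $\varphi$ satisfy Condition~\ref{cond}, and let
$\psi^\star=\ind\{\sum_i\varphi(d_{i,N})>c\}$ have size less than one. Suppose that a
test $\psi(U_1,\ldots,U_N)\in[0,1]$ has no larger size, and no smaller power under any
atomless alternative $P$. Then $\psi=\psi^\star$ Lebesgue almost everywhere.
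\end{corollary}

\subsection{Necessity of convexity}

\begin{theorem}[Converse]\label{thm:converse}
Let $N\ge6$ and let $\varphi$ be continuous on $[0,1]$. Put
$G_\eta=\exp\{\eta\sum_i\varphi(d_{i,N})\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\varphi$ is convex.
\item[(ii)] For each $\eta>0$, $G_\eta$ is proportional to the value at time $N$ of a
spacing martingale.
\item[(iii)] For each $\eta>0$, $G_\eta$ is proportional to the density of some mixture
of i.i.d.\ laws on $[0,1]^N$.
\end{enumerate}
\end{theorem}

\section{Optimality via combining spacing martingales}\label{sec:optimal}
\subsection{A universal spacing martingale}

A positive density has no holes, so Theorem~\ref{thm:class} may suggest that spacing
martingales are weak against it. However, its rescaled spacings follow approximately a
mixture of exponential laws. Such mixtures have log-convex densities, and these are
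the functions to which Theorem~\ref{thm:convex} applies.

Let $\gamma=(N,k,(n_j,b_j)_{j\le k})$ range over the integer tuples with
$N,k,b_j\ge1$, $n_j\ge0$ and $\sum_jn_j=N+1$. Define
\[
 g_\gamma(x)=\sum_{j=1}^k\frac{n_j}{N+1}\,b_je^{-b_jx},\qquad
 \omega_\gamma=\frac{2^{-k}}{N(N+1)}\binom{N+k}{k-1}^{-1}\prod_{j=1}^k\frac1{b_j(b_j+1)}.
\]
Each $\log g_\gamma$ is convex and $\sum_\gamma\omega_\gamma=1$. Hence
\begin{equation}\label{eq:univ}
 M_n^\star=\sum_\gamma\omega_\gamma M_n^{N,g_\gamma}
\end{equation}
is a spacing martingale. We take nonnegative versions of all terms, and evaluate those
with $N=n$ by the product formula in \eqref{eq:ext} at every sample point. This matters
only when $P$ is not absolutely continuous.

\subsection{Oracle inequality and consistency}

A \emph{$k$-step density} is constant on each of $k$ intervals that partition $[0,1]$.
The breakpoints are arbitrary and the value zero is allowed. For a density $q$, put
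\[
 L_n^q=\prod_{t=1}^nq(U_t),\qquad
 \bar L_n^q=\E_0\big(L_n^q\mid\text{the unordered spacings at time }n\big).
\]
Thus $\bar L_n^q$ is the exact likelihood ratio of the unordered spacings. It is the
log-optimal spacing $e$-variable for an oracle who knows $q$ and $n$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
For all $n,k\ge1$ and every $k$-step density $q\le B$,
\begin{equation}\label{eq:path}
 \bar L_n^q\le(nB+2)^{9k}\,M_n^\star .
\end{equation}
Consequently, for every $P$ with $\KL(P\|q)<\infty$ and every spacing $e$-variable $E_n$,
\begin{equation}\label{eq:oracle}
 \E_P\log\frac{E_n}{M_n^\star}\le n\,\KL(P\|q)+9k\log(nB+2).
\end{equation}
\end{theorem}

Minimizing over $q$ gives a resolvability bound in the sense of Barron and Cover
(1991). For the two-notch densities of Hao and Chan, $k\le5$ and the loss of
$e$-power is at most $45\log(nB+2)$. For a Lipschitz density bounded away from zero,
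the regular $k$-bin histogram has $\KL(P\|q)=O(k^{-2})$, so the loss is
$O\{n^{1/3}(\log n)^{2/3}\}$.

Now let $P$ be any law on $[0,1]$. Its quantile function $R$ is differentiable almost
everywhere, with $\int_0^1R'\le1$. Take independent $V\sim\Unif[0,1]$ and
$W\sim\Exp(1)$, and put
\begin{equation}\label{eq:I}
 Y=R'(V)\,W,\qquad I(P)=\KL\{\mathrm{law}(Y)\,\|\,\Exp(1)\}+1-\E Y .
\end{equation}

\begin{theorem}[Consistency and optimal growth]\label{thm:growth}
For every law $P\ne\Unif[0,1]$ on $[0,1]$, the following hold $P$-almost surely.
\begin{enumerate}
\item[(i)] $\liminf_nn^{-1}\log M_n^\star\ge I(P)>0$.
\item[(ii)] If $\KL(P\|\Unif[0,1])=\infty$, then $n^{-1}\log M_n^\star\to\infty$.
\item[(iii)] If $\KL(P\|\Unif[0,1])<\infty$, then
$\limsup_nn^{-1}\log(E_n/M_n^\star)\le0$ for any given sequence of spacing
$e$-variables $E_n$, which may depend on $P$.
\end{enumerate}
\end{theorem}

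The competitors in (iii) need not be anytime-valid. Thus, among statistics of the
unordered spacings, the martingale property and ignorance of $P$ together cost nothing
in the exponent.

\section{Multivariate distribution test}\label{sec:multi}

Let $U_t\in[0,1]^d$ be the Rosenblatt (1952) transform of the observation, so that the
null is uniformity on the cube. A standard space-filling device carries
Theorem~\ref{thm:growth} over. On $[0,1)^d$, interleave the binary digits of the
coordinates, and send all remaining points to $1$. The half-open dyadic cubes of side
$2^{-j}$ are the preimages of the half-open dyadic intervals of length $2^{-jd}$, so the
image is uniform if and only if $U_t$ is. Applied to the images, $M^\star$ grows
exponentially whenever $U_t$ is not uniform. This includes dependent coordinates with
uniform marginals, which the coordinate-wise tests of Hao and Chan do not cover.

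The classification also has a geometric counterpart. Statistics of empty space, such as
the radius of the largest empty ball, depend only on the \emph{set} of observed points
and ignore multiplicities. For continuous statistics, this alone forces a bet on holes.

\begin{theorem}\label{thm:multi}
Let $d\ge1$, and let $M$ be an order-invariant test martingale for uniformity on $[0,1]^d$.
\begin{enumerate}
\item[(i)] Suppose that, for one $n\ge4$, $M_n$ has a continuous version that depends
only on the set $\{U_1,\ldots,U_n\}$. Then there is a random measurable set $S$ of
positive volume such that, for all $t$,
\begin{equation}\label{eq:sets}
 M_t(u_1,\ldots,u_t)=\E\big\{\Leb(S)^{-t}\,\ind(u_1,\ldots,u_t\in S)\big\}.
\end{equation}
\item[(ii)] Suppose that, for some $r\ge1$ and one $n\ge2r+2$, $M_n$ is a continuous
function of the distances from the observations to their $r$ nearest neighbours. Then
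$M_t=1$ for all $t$.
\end{enumerate}
\end{theorem}

Part (ii) concerns statistics of the type studied by Bickel and Breiman (1983).
Part (i) has nontrivial examples.

\begin{example}[Coverage statistics]
Let $A$ be a ball centred at the origin. Let $S$ be the part of the cube left uncovered
by translates of $A$ centred at a Poisson process of intensity $\eta$ in $\mathbb R^d$.
Then
\[
 \pr(u_1,\ldots,u_N\in S)=\exp\Big[-\eta\,\Leb\Big\{\bigcup_{t\le N}(u_t+A)\Big\}\Big],
\]
as in the area-interaction model (Baddeley and van Lieshout, 1995). Reweight the law of
$S$ by $\Leb(S)^N$. Then \eqref{eq:sets} is an order-invariant test martingale whose
value at time $N$ is proportional to this coverage statistic.
\end{example}

\appendix
\section{Proofs of main results}

Under the null, a new observation splits one spacing. Hence, for a nonnegative function
$f$ of $n+2$ spacings, $\E_0\{f(d_{0,n+1},\ldots,d_{n+1,n+1})\mid\F_n\}$ equals
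$(Tf)(d_{0,n},\ldots,d_{n,n})$, where
\begin{equation}\label{eq:T}
 (Tf)(x_0,\ldots,x_n)=\sum_{i=0}^n\int_0^{x_i}
 f(x_0,\ldots,x_{i-1},y,x_i-y,x_{i+1},\ldots,x_n)\dd y .
\end{equation}
The operator $T$ preserves symmetry, so null conditional expectations of spacing
statistics are spacing statistics.

A test martingale is a consistent family of densities, and so defines a law for
$(U_t)_{t\ge1}$. If the martingale is order-invariant, de Finetti's theorem makes this
law a mixture of i.i.d.\ laws $P^{\otimes\infty}$. Ties have probability zero, so the
random $P$ is almost surely atomless. We call it the \emph{directing measure}.

\subsection{Proof of Theorem~\ref{thm:class}}

\paragraph{Step 1: Sufficiency.}
Let $s_0,\ldots,s_n$ be the spacings of $V_1,\ldots,V_n$. They are exchangeable. Given
them, the $\xi_j$ fall independently in the $i$th gap with probability $s_i$. By
\eqref{eq:R}, $d_{i,n}$ equals $(1-|\beta|)s_i$ plus the sum of those $\beta_j$ for
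which $\xi_j$ falls in the $i$th gap. So the spacings are exchangeable under
$\Q_\beta$, and hence under $\Q_\pi$. The observations are exchangeable too. A density
$M_n$, if it exists, therefore has a version that is a spacing statistic. Consistency
of the densities is the martingale property.

\paragraph{Step 2: Finite approximation.}
Conversely, let $M$ be a spacing martingale and let $\Q$ be its law. Fix $n\le N$. Let
$\pi_N$ be the law under $\Q$ of the ranked spacings $y\in\nabla$ at time $N$, padded
with zeros. Since $M_N$ is a function of $y$, the conditional law of the data given $y$
is the same as under the null. That is, the $N+1$ lengths are laid down in uniformly
random order, and $U_1,\ldots,U_n$ are drawn without replacement from the $N$ interior
division points.

Compare this with \eqref{eq:R} for $\beta=y$, where $|y|=1$. The variables
$\xi_1,\ldots,\xi_{N+1}$ order the lengths uniformly, and they cut $[0,1]$ into $N+2$
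slots. The function $R_y$ maps the $N$ interior slots to the $N$ interior division
points. Each $V_t$ lies in an outer slot with probability $2/(N+2)$, and each pair
shares a slot with probability $2/(N+3)$. Conditionally on none of these events, the
slots of $V_1,\ldots,V_n$ are a uniform sample without replacement from the interior
slots, independent of the order of the $\xi_j$. Therefore the laws of
$(U_1,\ldots,U_n)$ under $\Q$ and $\Q_{\pi_N}$ differ in total variation by at most
$n(n+1)/(N+2)$.

\paragraph{Step 3: Passage to the limit.}
We have $R_\beta(v)=v+\sum_j\beta_j\{\ind(\xi_j\le v)-v\}$, and hence
\[
 \E\{R_\beta(V_t)-R_{\beta'}(V_t)\}^2\le\sum_j(\beta_j-\beta_j')^2 .
\]
Since $\beta_j\le1/j$ on $\nabla$, the right side tends to zero as $\beta'\to\beta$.
So the law of $(U_1,\ldots,U_n)$ under $\Q_\beta$ is weakly continuous in $\beta$. By
compactness, $\pi_N$ converges weakly to some $\pi$ along a subsequence. Step 2 now
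shows that $\Q$ and $\Q_\pi$ have the same finite-dimensional laws.

\paragraph{Step 4: Uniqueness.}
Under $\Q_\beta$, the spacings are the masses that
$\mu=(1-|\beta|)\Leb+\sum_j\beta_j\delta_{\xi_j}$ gives to the gaps of
$V_1,\ldots,V_n$. The largest such gap shrinks to zero. For fixed $J$, the points
$\xi_1,\ldots,\xi_J$ eventually lie in distinct gaps. After their atoms are removed,
$\mu$ gives mass at most $\beta_{J+1}+o(1)$ to every gap. Letting $J\to\infty$ shows
that the ranked spacings converge to $\beta$ coordinatewise, almost surely. Thus
$\Q_\pi$ determines $\pi$. \qed

\subsection{Proof of Proposition~\ref{prop:riesz}}

The right side of \eqref{eq:riesz} is a nonnegative supermartingale with initial value
at most one. This proves sufficiency.

For necessity, put $A_{N,N}=E_N$ and $A_{n,N}=\max\{E_n,\E_0(A_{n+1,N}\mid\F_n)\}$ for
$n<N$. By \eqref{eq:T} these are spacing statistics, and by backward induction
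$A_{0,N}=\sup_{\tau\le N}\E_0E_\tau\le1$. As $N\to\infty$, they increase to a
supermartingale $A_n\ge E_n$ with $A_0\le1$. Put
\[
 r_n=A_n-\E_0(A_{n+1}\mid\F_n)\ge0,\qquad h_n=\lim_{N\to\infty}\E_0(A_N\mid\F_n).
\]
The limit is decreasing, so $h$ is a martingale. Both $r_n$ and $h_n$ are spacing
statistics. Telescoping gives $A_n=h_n+\sum_{N\ge n}\E_0(r_N\mid\F_n)$. Take
$w_\infty=h_0$ and $w_N=\E_0r_N$, and normalize the nonzero terms. \qed

\subsection{Proofs of Corollary~\ref{cor:max} and Proposition~\ref{prop:higher}}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
Suppose that each $M_n$ is a function of $D_n$, and let $\pi$ be its prior. The law of
the spacings given $D_n=x$ is the same under $\Q_\pi$ and $\pr_0$. The other $n$
spacings are $(1-x)$ times a uniform point of the simplex, conditioned to be at most
$x$. The largest coordinate of a uniform point of the simplex tends to zero in
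probability. So, uniformly in $x\ge\varepsilon$, the second largest spacing tends to
zero in conditional probability. By Theorem~\ref{thm:class},
$\pi(\beta_1>\varepsilon,\beta_2>0)=0$ for every $\varepsilon>0$. There is thus at most
one hole, and its length $b$ is less than one because $U_1$ has a density.

By \eqref{eq:one}, $M_2=\pi(\{0\})+\sum_i\chi(d_{i,2})$, where
\[
 \chi(x)=\int_{(0,1)}(x-b)_+(1-b)^{-3}\,\pi(\mathrm db)
\]
is finite and convex on $[0,1)$. For almost every $x>1/2$, conditioning on $D_2=x$
shows that $\chi(y)+\chi(1-x-y)$ is constant for $0<y<1-x$. Both terms are convex, so
both are affine. Hence $\chi$ is affine on $(0,1/2)$, and $\pi$ gives no mass to
$0<b<1/2$. The remaining claims follow directly from \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:higher}]
Let $P$ be the directing measure, and let $J,J'\subset[0,y]$ be intervals of equal
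length. On $[0,y]^2\times(y,1]^{n-2}$, the first two coordinates are the two smallest
observations. Since $m\ge3$, $M_n$ does not depend on them there. Therefore
\[
 \E\big[\{P(J)-P(J')\}^2\,P((y,1])^{n-2}\big]=0 .
\]
Apply this to all rational $y$ and all rational intervals. Almost surely, $P$ is a
multiple of Lebesgue measure on $[0,y]$ whenever $P((y,1])>0$. As $P$ is atomless,
$P=\Unif[0,\theta]$ for a random $\theta\in(0,1]$.

Thus $M_n=h(U_{n,n})$, with $h(x)=\E\{\theta^{-n}\ind(\theta\ge x)\}$. Since $m\nmid n$,
$M_n$ is also a function of the other order statistics. Given those, $U_{n,n}$ is
uniform on $(U_{n-1,n},1)$ under the null. So $h$ is almost everywhere constant on
$(0,1)$, and $\theta=1$ almost surely.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:convex} and Corollary~\ref{cor:adm}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The null density of the spacings at time $N$ is the constant $N!$. Hence
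$\E_0\prod_ig(d_{i,N})=Z$, which is finite by Lemma~\ref{lem:res}. The martingale
property up to time $N$ holds by definition, and \eqref{eq:T} gives the symmetry.

For $n\ge N$, put $A_n(\lambda)=\prod_{i=0}^nu_\lambda(d_{i,n})$. By
Lemma~\ref{lem:res}, $A_n(\lambda)$ is nonnegative and almost surely decreases to zero
as $\lambda\to\infty$. The same lemma and \eqref{eq:T} give the key identity
\[
 \E_0\{A_{n+1}(\lambda)\mid\F_n\}
 =\sum_{i=0}^n(u_\lambda*u_\lambda)(d_{i,n})\prod_{j\ne i}u_\lambda(d_{j,n})
 =-A_n'(\lambda).
\]
By Tonelli's theorem,
\[
 Z\,\E_0(M_{n+1}^{N,g}\mid\F_n)
 =\int_0^\infty\frac{\lambda^{n-N}}{(n-N)!}\{-A_n'(\lambda)\}\dd\lambda .
\]
If $n=N$, this equals $A_N(0)=ZM_N^{N,g}$, because $u_0=g$. If $n>N$, write
$\lambda^{n-N}/(n-N)!=\int_0^\lambda s^{n-N-1}/(n-N-1)!\dd s$ and exchange the
integrals. Since $\int_s^\infty\{-A_n'(\lambda)\}\dd\lambda=A_n(s)$, the result is
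$ZM_n^{N,g}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adm}]
Write $G=M_N^{N,g}$ and $\psi^\star=\ind(G>c')$. Let $w$ be the probability that the
directing measure of $M^{N,g}$ is uniform. Then $G-w\ge0$ is the density of a
sub-probability mixture of atomless i.i.d.\ alternatives. The assumptions on power and
size give
\[
 \E_0\{(\psi^\star-\psi)(G-w)\}\le0,\qquad\E_0(\psi^\star-\psi)\ge0.
\]
Also $c'\ge w$, because $\psi^\star$ has size less than one. It follows that
$\E_0\{(\psi^\star-\psi)(G-c')\}\le0$. The integrand is nonnegative, so
$\psi=\psi^\star$ almost everywhere on $\{G\ne c'\}$. On $\{G=c'\}$ we have
$\psi^\star=0$, and the size constraint forces $\psi=0$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

Theorem~\ref{thm:convex} gives (i)$\Rightarrow$(ii), and Theorem~\ref{thm:class} gives
(ii)$\Rightarrow$(iii). Assume (iii). We derive one of the inequalities of Kingman
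(1972) for regenerative phenomena.

Subtract a constant so that $\varphi(0)=0$, and put $g=e^{\eta\varphi}$. The continuous
function $G_\eta$ then depends only on the set of its arguments, since ties contribute
factors $g(0)=1$. Take $0<x_0<x_1<x_2<x_3<1$, with successive differences $a,b,c$. Let
$P$ be the random law in the mixture, and put $p_j=P([x_j,x_j+\varepsilon])/\varepsilon$.
Clearly
\[
 \E\big\{p_0^{N-5}\,p_3\,(p_0-p_1)^2(p_0-p_2)^2\big\}\ge0 .
\]
Every monomial in the expansion has degree $N$, and contains $p_0$ and $p_3$. Its
expectation is an average of the mixture density over a small box. As
$\varepsilon\downarrow0$, it converges to a fixed positive multiple of $G_\eta$,
evaluated at the set of those $x_j$ that occur in the monomial.

In $(p_0-p_1)^2$, the term without $p_1$ has coefficient $1$, and the terms with $p_1$
have total coefficient $-1$. The same holds for $p_2$. After cancelling
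$g(x_0)g(1-x_3)$, we obtain
\[
 g(a+b+c)-g(a)g(b+c)-g(a+b)g(c)+g(a)g(b)g(c)\ge0 .
\]
Divide by $\eta$ and let $\eta\downarrow0$. This gives
$\varphi(a+b+c)+\varphi(b)\ge\varphi(a+b)+\varphi(b+c)$. With $a=c$, this is midpoint
convexity on $(0,1)$. Continuity yields (i). \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Write $d_i=d_{i,n}$ and $K=nB+2$. Since $B\ge1$, we have $K\ge n+2\ge3$. Number the $k$
intervals of $q$ from left to right. We may assume that the observations are distinct
and avoid the breakpoints.

\paragraph{Step 1: A product bound.}
Put $b(x)=\lfloor nq(x)\rfloor+1$, and let $b_j$ be its value on the $j$th interval.
Then $nq\le b$, $1\le b_j\le K-1$, and $\int_0^1b\le n+1$. Hence
\[
 L_n^q\le n^{-n}e^{n+1}\Big\{\prod_{i=1}^nb(U_{i,n})\Big\}\exp\Big(-\int_0^1b\Big).
\]
Among the intervals that meet the gap $(U_{i,n},U_{i+1,n})$, choose one with the
smallest $b_j$, and call its index $c(i)$. The map $c$ is nondecreasing, and the
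integral of $b$ over the $i$th gap is at least $b_{c(i)}d_i$.

For $i\ge1$, we have $b(U_{i,n})=b_{c(i)}$ unless the $i$th gap contains a breakpoint.
There are at most $k-1$ such gaps, and for them $b(U_{i,n})\le Kb_{c(i)}$. Also
$b_{c(0)}\ge1$. With $f_j(x)=b_je^{-b_jx}$, we get
\begin{equation}\label{eq:prod}
 L_n^q\le n^{-n}e^{n+1}K^{k-1}\sum_c\prod_{i=0}^nf_{c(i)}(d_i).
\end{equation}
The sum is over \emph{all} nondecreasing maps $c:\{0,\ldots,n\}\to\{1,\ldots,k\}$. Such
a map is determined by its counts $n_j=|c^{-1}(j)|$, so the number of maps is
$\kappa=\binom{n+k}{k-1}\le K^{k-1}$.

\paragraph{Step 2: Symmetrization.}
Under the null, conditioning on the unordered spacings averages over the permutations of
$(d_0,\ldots,d_n)$. Fix $c$, and let $\gamma(c)=(n,k,(n_j,b_j)_{j\le k})$. Let
$C_0,\ldots,C_n$ be i.i.d.\ with $\pr(C_i=j)=n_j/(n+1)$. For fixed spacings,
\[
 \prod_ig_{\gamma(c)}(d_i)=\E\prod_if_{C_i}(d_i).
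\]
The vector $(n_j)$ is the most probable of the $\kappa$ possible count vectors of
$(C_i)$ (Cover and Thomas, 2006, Section~11.1). So it has probability at least
$1/\kappa$. Given these counts, $(C_i)$ is a uniform rearrangement of $(c(i))$. The
permutation average of $\prod_if_{c(i)}(d_i)$ is therefore at most
$\kappa\prod_ig_{\gamma(c)}(d_i)$.

\paragraph{Step 3: Normalization.}
Each $g_\gamma$ is a probability density on $(0,\infty)$ bounded by $\max_jb_j$, and so
are its convolution powers. By \eqref{eq:ext}, for $N=n$,
\begin{equation}\label{eq:Z}
 \prod_ig_\gamma(d_i)\le n!\,(\max_jb_j)\,M_n^{n,g_\gamma}.
\end{equation}
The tuples $\gamma(c)$ are distinct, and
$\omega_{\gamma(c)}^{-1}\le n(n+1)2^k\kappa K^{2k}$. Combine \eqref{eq:univ},
\eqref{eq:prod}, \eqref{eq:Z} and Step~2 with the bound $n!\le e\,n^{n+1/2}e^{-n}$:
\[
 \bar L_n^q\le e^2\sqrt n\;n(n+1)\,2^k\kappa^2K^{3k}M_n^\star
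 \le K^{6k+5/2}M_n^\star\le K^{9k}M_n^\star .
\]
This is \eqref{eq:path}.

\paragraph{Step 4: Other $e$-variables.}
Let $p$ be the density of $P$. Since $E_n/M_n^\star$ is a spacing statistic,
\begin{equation}\label{eq:moment}
 \E_P\Big(\frac{E_n}{M_n^\star}\,\frac{L_n^q}{L_n^p}\Big)
 \le\E_0\Big(\frac{E_n}{M_n^\star}L_n^q\Big)
 =\E_0\Big(\frac{E_n}{M_n^\star}\bar L_n^q\Big)\le K^{9k}.
\end{equation}
Jensen's inequality and $\E_P\log(L_n^p/L_n^q)=n\KL(P\|q)$ give \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}

Write $\sigma=R'(V)$, so that $Y=\sigma W$.

\paragraph{Step 1: A fixed exponential mixture.}
Let $g(x)=\sum_{j\le k}w_ja_je^{-a_jx}$ be a density with all $w_j,a_j>0$, and put
$a=\min_ja_j$. For large $n$, take $N=n$ and $b_j=\lfloor(n+1)a_j\rfloor$. Choose
integers $n_j$ with sum $n+1$ and $|n_j-(n+1)w_j|\le1$. With constants $C$ depending
only on $g$,
\[
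 g_\gamma(x)\ge(1-C/n)(n+1)\,g((n+1)x),\qquad\omega_\gamma\ge n^{-C}.
\]
Since $(n+1)^{n+1}/n!\ge e^n$, inequality \eqref{eq:Z} gives
$M_n^\star\ge n^{-C}e^n\prod_ig((n+1)d_{i,n})$. The function $\log g(x)+ax$ is bounded
and continuous on $[0,\infty)$, and $\sum_id_{i,n}=1$. Lemma~\ref{lem:lln} therefore
yields
\begin{equation}\label{eq:fixed}
 \liminf_n n^{-1}\log M_n^\star\ge1+\E\log g(Y)-a\qquad\text{almost surely}.
\end{equation}

\paragraph{Step 2: Proof of (i).}
Choose positive, finitely valued variables $\sigma_r\to\sigma$, and put
$h_r(x)=\E(\sigma_r^{-1}e^{-x/\sigma_r})$. For rational $\varepsilon\in(0,1)$, apply
\eqref{eq:fixed} to
\[
 g_r(x)=(1-\varepsilon)h_r(x)+\varepsilon^2e^{-\varepsilon x}.
\]
Here $a\le\varepsilon$, and $\log g_r(Y)$ has the integrable lower bound
$2\log\varepsilon-\varepsilon Y$.

If $\pr(\sigma=0)>0$, then $h_r(0)\to\infty$ and $\pr(Y=0)>0$. So
$\E\log g_r(Y)\to\infty=I(P)$. Otherwise $Y$ has the density
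$h(x)=\E(\sigma^{-1}e^{-x/\sigma})$, and two applications of Fatou's lemma give
\[
 \liminf_r\E\log g_r(Y)\ge\log(1-\varepsilon)+\E\log h(Y).
\]
By \eqref{eq:I}, $I(P)=1+\E\log h(Y)$. Letting $\varepsilon\downarrow0$ proves the
first inequality in (i).

If $I(P)=0$, then $Y\sim\Exp(1)$. Comparing the first two moments gives
$\E\sigma=\E\sigma^2=1$, so $R'=1$ almost everywhere. As $R$ is nondecreasing with
values in $[0,1]$, this forces $R(v)=v$, and $P$ is uniform.

\paragraph{Step 3: Proof of (ii).}
By (i), it suffices to show that $I(P)<\infty$ implies $\KL(P\|\Unif[0,1])<\infty$.
Suppose $I(P)<\infty$. Since $\E W^{-1/2}<\infty$, the variational formula for relative
entropy gives $\E\log_+(1/Y)<\infty$. Hence $\E\log_+(1/\sigma)<\infty$.

Let $A$ be an interval with $P(A)>0$. Then $J=R^{-1}(A)$ is an interval of length
$P(A)$, and $\int_JR'\le\Leb(A)$. By Jensen's inequality,
\[
 P(A)\log\frac{P(A)}{\Leb(A)}\le\int_J\log(1/R').
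\]
Sum over a dyadic partition, and let its mesh tend to zero. We obtain
$\KL(P\|\Unif[0,1])\le\E\log(1/\sigma)<\infty$.

\paragraph{Step 4: Proof of (iii).}
Let $q_j$ be the histogram density of $P$ on $2^j$ equal intervals. Then
\[
 \KL(P\|q_j)=\KL(P\|\Unif[0,1])-\KL(q_j\|\Unif[0,1])\to0 .
\]
Fix $j$. By \eqref{eq:moment}, Markov's inequality and the Borel--Cantelli lemma,
almost surely $E_n/M_n^\star\le n^{C_j}L_n^p/L_n^{q_j}$ for all large $n$. The strong
law gives $\limsup_nn^{-1}\log(E_n/M_n^\star)\le\KL(P\|q_j)$. Let $j\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

Let $P$ be the directing measure. Let $C_j(x)$ be the dyadic cube of side $2^{-j}$ that
contains $x$, and put $p_j(x)=2^{jd}P\{C_j(x)\}$. In both parts $M_n$ is continuous, so
its marginals $M_t$, $t\le n$, are continuous and bounded. For $a+b\le n$, the
expectation $\E\{p_j(x)^ap_j(y)^b\}$ is the average of $M_{a+b}$ over
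$C_j(x)^a\times C_j(y)^b$. Hence, uniformly in $x$ and $y$,
\begin{equation}\label{eq:diag}
 \E\{p_j(x)^ap_j(y)^b\}\to
 M_{a+b}(\underbrace{x,\ldots,x}_{a},\underbrace{y,\ldots,y}_{b}).
\end{equation}
For each $P$, the sequence $p_j$ is a martingale on the cube, so $\int p_j^2$ increases
with $j$. Its expectation is at most $\sup M_2$. Almost surely, therefore, the
martingale is bounded in $L^2$, and $P$ has the density $p=\lim_jp_j$.

(i) Integrating out the last $n-4$ arguments shows that $M_4$ takes the same value at
$(x,x,x,y)$, $(x,x,y,y)$ and $(x,y,y,y)$. By \eqref{eq:diag} and Fatou's lemma,
\[
 \E\iint p(x)p(y)\{p(x)-p(y)\}^2\dd x\dd y=0 .
\]
So $p$ is almost everywhere constant on $S=\{p>0\}$, which gives \eqref{eq:sets}.

(ii) Put $a=r+1$ and $b=n-a\ge r+1$. If every point has multiplicity at least $r+1$,
all the distances in question vanish. So $M_n$ takes a single value on such
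configurations. By \eqref{eq:diag} and Fatou's lemma,
\[
 \E\iint\{p(x)^a-p(y)^a\}\{p(x)^b-p(y)^b\}\dd x\dd y=0 .
\]
The integrand is positive unless $p(x)=p(y)$. Hence $P$ is uniform almost surely. \qed

\section{Proofs of auxiliary results}

\begin{lemma}\label{lem:res}
Under Condition~\ref{cond}, the series \eqref{eq:res} converges absolutely for every
real $\lambda$ and every $x\in(0,1]$. Moreover,
\begin{equation}\label{eq:resid}
 u_\lambda+\lambda\,g*u_\lambda=g,\qquad
 -\frac{\partial}{\partial\lambda}u_\lambda=u_\lambda*u_\lambda .
\end{equation}
For $\lambda\ge0$ we have $u_\lambda\ge0$, and $u_\lambda(x)\downarrow0$ as
$\lambda\to\infty$ for almost every $x$.
\end{lemma}

The positivity is essentially due to Miller (1968). We include a proof.

\begin{proof}
The function $g$ is convex and integrable, so $g(x)\le C/x$ on $(0,1]$. In a $j$-fold
convolution at $x$, one of the $j$ arguments is at least $x/j$. Hence, for $j\ge2$ and
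every $s>0$,
\[
 g^{*j}(x)\le\frac{Cj^2}{x}\int_0^1g^{*(j-1)}
 \le\frac{Cj^2e^s}{x}\Big\{\int_0^1e^{-sy}g(y)\dd y\Big\}^{j-1}.
\]
The last integral tends to zero as $s\to\infty$. So the series has infinite radius of
convergence, and \eqref{eq:resid} follows by comparing coefficients.

For positivity, suppose first that $\varphi$ is continuous on $[0,1]$. Then
$w=u_\lambda/g$ is continuous, $w(0)=1$, and
\[
 w(z)=1-\lambda\int_0^z\frac{g(z-y)}{g(z)}\,u_\lambda(y)\dd y .
\]
By convexity of $\varphi$, the ratio $g(z-y)/g(z)$ is nonincreasing in $z$. Suppose that
$w$ has a first zero $x$. For $z<x$,
\[
 0<w(z)=w(z)-w(x)\le\lambda\int_z^x\frac{g(x-y)}{g(x)}\,u_\lambda(y)\dd y
 \le C'\int_z^xw(y)\dd y .
\]
Taking the supremum over $z\in[x-\delta,x)$, with $C'\delta<1$, gives a contradiction.

For general $\varphi$, replace $\varphi$ on $[0,1/r]$ by a supporting line at $1/r$.
The resulting functions are convex, continuous on $[0,1]$ and at most $\varphi$, and
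they converge to $\varphi$. By dominated convergence, their resolvents converge
pointwise to $u_\lambda$. So $u_\lambda\ge0$.

By \eqref{eq:resid}, $u_\lambda$ decreases in $\lambda$, and its limit $u_\infty$
satisfies $g*u_\infty\le g/\lambda$ for all $\lambda>0$. Since $g>0$, we conclude that
$u_\infty=0$ almost everywhere.
\end{proof}

The next law of large numbers is classical for regular densities (Pyke, 1965).

\begin{lemma}\label{lem:lln}
For every law $P$ on $[0,1]$ and every bounded continuous $f$ on $[0,\infty)$,
\[
 \frac1{n+1}\sum_{i=0}^nf((n+1)d_{i,n})\to\E f(Y)\qquad P\text{-almost surely}.
\]
\end{lemma}

\begin{proof}
Changing one observation merges two spacings and splits one. This changes the average
by at most $6\|f\|_\infty/(n+1)$. By the bounded differences inequality (McDiarmid,
1989) and the Borel--Cantelli lemma, it suffices to treat the expectation.

Write $U_t=R(V_t)$ with i.i.d.\ uniform $V_t$, and set $R(1)=1$. Let $\Delta_n$ be the
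distance from $V_1$ to the next point of $\{V_2,\ldots,V_n,1\}$ on its right. By
symmetry, the expectation is
\[
 \E f\big[(n+1)\{R(V_1+\Delta_n)-R(V_1)\}\big]+O(1/n).
\]
Given $V_1=v\in(0,1)$, the variable $(n+1)\Delta_n$ converges in law to $W$. If $R$ is
differentiable at $v$, the argument of $f$ converges in law to $R'(v)W$. Dominated
convergence completes the proof.
\end{proof}

\section{Discussion}

The classification and the optimality results concern a simple null and symmetric
functions of the \emph{current} first-order spacings. They do not cover strategies with
memory, such as those of Hao and Chan. Unordered spacings also discard location. As a
result, sum-functions of them are weak against small smooth departures (Sethuraman and
Rao, 1970), and the higher-order strategy of Hao and Chan can have a larger exponent
than $M^\star$. We have not optimized the constant in \eqref{eq:path}, and we give no
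fast algorithm for the full mixture \eqref{eq:univ}. It also remains open to describe
explicitly the priors on $\{|\beta|=1\}$ whose mixtures are absolutely continuous.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Baddeley, A. J. and van Lieshout, M. N. M. (1995) Area-interaction point processes. \emph{Ann. Inst. Statist. Math.}, 47, 601--619.
\item Barron, A. R. and Cover, T. M. (1991) Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1034--1054.
\item Bickel, P. J. and Breiman, L. (1983) Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. \emph{Ann. Probab.}, 11, 185--214.
\item Cover, T. M. and Thomas, J. A. (2006) \emph{Elements of Information Theory}, 2nd edn. Wiley.
\item Darling, D. A. (1953) On a class of problems related to the random division of an interval. \emph{Ann. Math. Statist.}, 24, 239--253.
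\item Diaconis, P. and Freedman, D. (1980) Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 745--764.
\item Gnedin, A. V. (1997) The representation of composition structures. \emph{Ann. Probab.}, 25, 1437--1450.
\item Greenwood, M. (1946) The statistical study of infectious diseases. \emph{J. R. Statist. Soc.}, 109, 85--110.
\item Hao, Y. and Chan, K. W. (2026) Anytime-valid goodness-of-fit test by $e$-spacings. arXiv:2611.23775.
\item Kallenberg, O. (1973) Canonical representations and convergence criteria for processes with interchangeable increments. \emph{Z. Wahrsch. verw. Geb.}, 27, 23--36.
\item Kendall, D. G. (1968) Delphic semi-groups, infinitely divisible regenerative phenomena, and the arithmetic of $p$-functions. \emph{Z. Wahrsch. verw. Geb.}, 9, 163--195.
\item Kimball, B. F. (1950) On the asymptotic distribution of the sum of powers of unit frequency differences. \emph{Ann. Math. Statist.}, 21, 263--271.
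\item Kingman, J. F. C. (1964) On doubly stochastic Poisson processes. \emph{Proc. Camb. Phil. Soc.}, 60, 923--930.
\item Kingman, J. F. C. (1972) \emph{Regenerative Phenomena}. Wiley.
\item Kingman, J. F. C. (1978) The representation of partition structures. \emph{J. London Math. Soc.}, 18, 374--380.
\item Koning, N. W. and van Meer, S. (2026) Anytime validity is free: inducing sequential tests. \emph{J. R. Statist. Soc.} B.
\item Mandelbrot, B. B. (1972) Renewal sets and random cutouts. \emph{Z. Wahrsch. verw. Geb.}, 22, 145--157.
\item McDiarmid, C. (1989) On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Miller, R. K. (1968) On Volterra integral equations with nonnegative integrable resolvents. \emph{J. Math. Anal. Appl.}, 22, 319--340.
\item Moran, P. A. P. (1951) The random division of an interval, II. \emph{J. R. Statist. Soc.} B, 13, 147--150.
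\item Pyke, R. (1965) Spacings. \emph{J. R. Statist. Soc.} B, 27, 395--449.
\item Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020) Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
\item Rosenblatt, M. (1952) Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23, 470--472.
\item Sethuraman, J. and Rao, J. S. (1970) Pitman efficiencies of tests based on spacings. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press.
\item Sherman, B. (1950) A random variable related to the spacing of sample values. \emph{Ann. Math. Statist.}, 21, 339--361.
\item Zhou, X. and Jammalamadaka, S. R. (1989) Bahadur efficiencies of spacings tests for goodness of fit. \emph{Ann. Inst. Statist. Math.}, 41, 541--553.
\end{list}
\end{document}
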